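# Finite-time control of quantum systems with monotone fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov control of a closed quantum system commonly requires that the fidelity with a target eigenstate never decrease. This paper asks which pure states can reach the target in finite time under that requirement, using one control field. For $n$-level systems with a connected coupling graph and a spectrum satisfying an explicit generic nonresonance condition, we prove that almost every state can do so, under a smooth open-loop control of arbitrarily small amplitude. The exceptional states are identified by an inequality, up to its borderline case. We then treat three-level ladder and V systems with distinct transition frequencies and no diagonal couplings. Here the only harmful resonance is an odd integer frequency ratio. In a ladder with the target at one end, it prevents even asymptotic convergence from an open set of states. In a V system, it prevents finite-time convergence from an open set when the coupling ratio is above an explicit threshold, and is harmless below it.

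## 1 Introduction

Lyapunov control prepares an eigenstate $|\psi_f\rangle$ by choosing the field so that $V=1-|\langle\psi_f|\psi\rangle|^2$ never increases. With one field, the standard convergence theorems are asymptotic and require every level to be coupled directly to the target [2,3]. When this fails, the usual remedies change the Lyapunov function or track a moving reference [2,4], and monotone fidelity is no longer guaranteed.

Exact arrival has been studied mainly for two levels. Wang et al. [5] obtained it by combining bang-bang Lyapunov control with free evolution. Kuang, Guan and Dong [1] proposed a continuous fractional-power law and suggested extending it to higher dimensions. Su, Kuang and Dong [6] studied such laws for $n$-level ladders with $n-1$ fields. All these designs keep $V$ nonincreasing. This raises a question that precedes the choice of a law: *from which states can any control that keeps $V$ nonincreasing reach the target?* Controllability does not answer it, and we know of no earlier answer for one field and more than two levels.

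The idea of driving a system while one population is held fixed comes from population locking [9], and is related to the latching of mechanical oscillators [10]. We combine it with the enlargement technique of geometric control [11]. The obstructions come from first integrals of the locked motion.

The paper makes three contributions. First, for connected $n$-level systems satisfying a nonresonance condition, we determine the states that reach the target with monotone fidelity, apart from a borderline case (Theorem 7). The target need not be coupled to more than one level. Second, we exhibit controllable three-level ladders in which no such control can even approach the target from an open set (Theorem 9). Third, for three-level V systems with an odd frequency ratio, we find a sharp coupling threshold beyond which exponential convergence is possible but finite-time convergence fails on an open set (Theorem 10).

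Section 2 sets up the problem. Section 3 treats $n$-level systems, and Section 4 treats three-level systems. Examples and conclusions follow in Sections 5 and 6.

**Notation.** Unit vectors that differ by a phase are identified. We write $\langle z,w\rangle=\Re\sum_k\bar z_kw_k$, and orthogonality in the proofs refers to this real inner product. The standard basis vectors and matrix units are $e_k$ and $E_{kl}$. Matrices are identified with linear vector fields, and $L_Wf$ is the derivative of $f$ along $W$. The letters $C,c_0$ denote positive constants.

## 2 Lyapunov controls of quantum systems

### 2.1 Basic concepts

Consider
$$\dot\psi=(X+uY)\psi,\qquad X=-iH_0,\quad Y=-iH_1,\tag{1}$$
with $H_0=\mathrm{diag}(\omega_0,\dots,\omega_{n-1})$, $H_1$ Hermitian, and target $e_0$. After subtracting multiples of the identity, $\omega_0=0$ and $Y_{00}=0$.

An *edge* is an ordered pair $(k,l)$ with $k\ne l$ and $Y_{kl}\ne0$. Its *frequency* is $\omega_{kl}=\omega_k-\omega_l$. **Throughout, we assume that the edges form a connected graph and that their frequencies are pairwise distinct.** In particular, these frequencies are nonzero.

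Let $S$ be the set of neighbours of $0$. Choose the phases of the basis so that $b_k=Y_{0k}\ge0$, and put $b=(b_1,\dots,b_{n-1})^{\mathrm T}$. With $F=|\psi_0|^2=1-V$,
$$\dot F=uy,\qquad y=L_YF=2\sum_{k\in S}b_k\Re(\bar\psi_0\psi_k).$$
In the chart $z_k=\psi_k/\psi_0$ we have $y=2F\langle b,z\rangle$ and
$$\dot z=Az+u\big(-b+Bz-(b^{\mathrm T}z)z\big),\qquad \frac{d}{dt}|z|^2=-2u(1+|z|^2)\langle b,z\rangle.\tag{2}$$
Here $A=-i\Omega$, $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_{n-1})$ and $B=(Y_{kl})_{k,l\ge1}$.

**Definition 1.** A locally integrable $u$ is a *Lyapunov control* for an initial state if $V$ is nonincreasing along the resulting solution. The state is *settleable* if some Lyapunov control brings it to the target at a finite time $T$. It is *smoothly settleable* if, for every $M>0$, this can be done with $u\in C^\infty[0,T]$ and $|u|\le M$.

A fractional power does not by itself produce settling.

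**Example 2.** For the two-level system and law of [1], write $z=x+i\eta$. Then
$$\dot x=2\eta-u(1+x^2-\eta^2),\qquad \dot\eta=-2x-2ux\eta,\qquad u=\frac{K\,\mathrm{sign}(x)|x|^\alpha}{(1+|z|^2)^{\alpha/2}},$$
with $K>0$ and $0<\alpha<1$. At small points with $|x|=|\eta|>0$,
$$\frac{d}{dt}(|\eta|-|x|)\ge\frac K2|\eta|^\alpha-5|\eta|>0.$$
A small solution starting in $|x|<|\eta|$ therefore stays there. In this region $|\dot\eta|\le3|\eta|$, so it never reaches zero. The finite-time convergence asserted in [1] thus fails on an open set. The analogous fact for an oscillator with sublinear friction is known [7,8].

### 2.2 Motions available to Lyapunov controls

Put $Y_t=e^{-tX}Ye^{tX}$, so that $(Y_t)_{kl}=e^{i\omega_{kl}t}Y_{kl}$. Let $Y_t^k$ be the part of $Y_t$ in positions $(0,k)$ and $(k,0)$. Then
$$y_t:=L_{Y_t}F=y\circ e^{tX}=\sum_{k\in S}y_t^k,\qquad y_t^k=2b_k\Re(\bar\psi_0\psi_ke^{-i\omega_kt}).$$
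Since the frequencies are distinct, the real span $\mathcal E$ of the $Y_t$ is spanned by the diagonal part of $Y$ and the *edge rotations* $cE_{kl}-\bar cE_{lk}$, $c\in\mathbb C$. By connectedness these rotations generate $\mathfrak{su}(n)$, so (1) is controllable [11].

A state with $\psi_0\ne0$ is *bright* if $\psi_k\neq0$ for some $k\in S$, and *dark* otherwise. Almost every state is bright.

Fix $K_0>0$. Let $\mathcal R(\psi)$ be the set reached from $\psi$ by the Lyapunov controls $u=K(t)y$, where $K\in C_c^\infty(0,T)$, $0\le K\le K_0$ and $T$ is arbitrary. Let $\mathcal C(\psi)$ be the closed convex cone generated by the tangent vectors $y_t(\psi)Y_t\psi$, $t\in\mathbb R$.

A vector or vector field is *free* if both it and its negative take values in $\mathcal C$. If $y_t(\psi)$ changes sign at $t=\tau$, then $Y_\tau\psi$ is free, as is seen by letting $t\to\tau$ from both sides.

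**Lemma 3.** (a) The closure $\overline{\mathcal R(\psi)}$ is invariant under $e^{tX}$ for all real $t$. It is forward invariant under every smooth, locally defined vector field with values in $\mathcal C$.

(b) If $\chi$ is bright, then both $\mathcal R(\chi)$ and $\{\psi:\chi\in\mathcal R(\psi)\}$ have interior points arbitrarily near $\chi$.

**Proof.** (a) The closure is forward invariant under $X$ and $X+K_0yY$. Since $e^{t_mX}\to I$ along some sequence $t_m\to\infty$, it is also invariant under $-X$. By Lemma 11 in the Appendix, its exterior normals annihilate $X$ and pair nonpositively with $yY$. Invariance under $e^{tX}$ gives the same inequality for each $y_tY_t$, and hence for all of $\mathcal C$. Apply Lemma 11 again.

(b) The field $y_tY_t$ is a trigonometric polynomial in $t$ whose derivatives at zero are iterated brackets of $X$ with $yY$. It therefore lies in the Lie algebra generated by these two fields. Since $y_t(\chi)\ne0$ for a dense set of $t$, the module generated by this algebra over smooth functions near $\chi$ contains $\mathcal E$. This module is closed under brackets, so the algebra has full rank at $\chi$.

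Lemma 12, applied forward or backward in time, gives gains with values in $\{0,K_0\}$ whose endpoint is a local diffeomorphism as a function of the durations. Smoothing the gains perturbs this map continuously and uniformly little. By Brouwer degree, its image still contains an open set (compare [15]). ∎

For a dark state $\psi$, define
$$g_\psi(t)=\Re\big[\bar\psi_0\,(H_1^2e^{-iH_0t}\psi)_0\big]=-\tfrac12(L_Yy)(e^{tX}\psi).$$

**Lemma 4.** (a) Suppose that $\psi_0=0$, or that $\psi$ is dark and $g_\psi(t)<0$ for some $t\ge0$. Then a smooth Lyapunov control of arbitrarily small amplitude, vanishing near its final time, takes $\psi$ to a bright state.

(b) If $\psi$ is dark and $g_\psi(t)>0$ for all $t\ge0$, then every Lyapunov control for $\psi$ vanishes almost everywhere.

**Proof.** (a) Let $\psi_0=0$. The complex span of the states reachable with $|u|\le M$ is invariant under $X$ and $Y$, hence under $\mathcal E$, and so equals $\mathbb C^n$. Some such control therefore makes $F$ positive. By approximation it may be taken to be a polynomial. Then $F$ is analytic, nonnegative and not identically zero, with $F(0)=0$. Hence $uy=\dot F>0$ on some interval $(0,\delta]$. Cut the control off smoothly just after $\delta/2$, quickly enough that $y$ keeps its sign.

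In the dark case, wait until $g_\psi<0$ and reset the clock. Apply a short bump $u\ge0$, and put $U(t)=\int_0^tu$. The solution is within $O(U)$ of the uncontrolled one, on which $L_Xy=0$. Integrating $\dot y=L_Xy+uL_Yy$ gives $y(t)\ge(c_0-Ct)U(t)$. So $u$ is a Lyapunov control and the endpoint is bright.

(b) Otherwise, reset the clock at the last time up to which $u=0$ almost everywhere. Use the Goh transformation $\chi=e^{-UY}\psi(t)$ [16], and put $U_1=\int_0^t|U|$. For small $t$,
$$\dot\chi=\big(X+U[X,Y]+O(U^2)\big)\chi,$$
so $\chi$ is within $O(U_1)$ of the uncontrolled solution. Both $y$ and $L_{[X,Y]}F=-\partial_ty_t|_{t=0}$ vanish on dark states. Expanding $F(e^{UY}\chi)$ in $U$ and integrating the derivative of $F(\chi)$ gives
$$0\le F(\psi(t))-F(\psi(0))\le-c_0U^2+C\Big(|U|U_1+U_1^2+\int_0^tU^2\Big).$$
Thus $U(t)^2\le C\int_0^tU^2$. Gronwall's inequality gives $U=0$ for small $t$, a contradiction. ∎

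## 3 Finite-time control of $n$-level quantum systems

For $j\in S$, consider two nonresonance conditions.

- **(A$_j$)** The edge frequencies are pairwise distinct modulo $2\omega_j$, except for the pair $\pm\omega_j$.
- **(B$_j$)** $S=\{j\}$, and no edge frequency other than $\pm\omega_j$ is an odd multiple of $\omega_j$.

Define the following open set, which is a cone in the chart $z$:
$$\mathcal N=\Big\{\psi:\ \psi_0\ne0,\ \sum_{k\in S\setminus\{j\}}|\psi_k|^2<\varepsilon^2|\psi_j|^2\Big\}.$$

**Lemma 5.** Assume (A$_j$) or (B$_j$), and let $\varepsilon$ be sufficiently small. For every bright $\psi$ there is $F_0<1$ such that $\overline{\mathcal R(\psi)}\supset\mathcal N\cap\{F\ge F_0\}$.

**Proof.** Write $\overline{\mathcal R}=\overline{\mathcal R(\psi)}$. The time average of $y_tY_t$ takes values in $\mathcal C$ and equals
$$G=\sum_{k\in S}G_k,\qquad G_k(\psi)=b_k^2\big(|\psi_k|^2\psi_0e_0-|\psi_0|^2\psi_ke_k\big).$$
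Starting from a bright state supported on $\{0,j\}$, the flow of $G$ keeps this support and raises $F$ continuously towards $1$.

**Case (A$_j$).** There are three steps.

*Step 1. At a state $\chi\in\mathcal N$, every vector $W\chi$ with $W\in\mathcal E$ and $L_WF(\chi)=0$ is free.*

After applying $e^{tX}$, we may assume $\bar\chi_0\chi_j\in i(0,\infty)$. Suppose first that $\chi_k=0$ for $k\in S\setminus\{j\}$. Then $y_t(\chi)$ has simple zeros at $t_m=m\pi/\omega_j$. By (A$_j$), the geometric sequences $m\mapsto e^{i\omega_{kl}t_m}$ are nonconstant and distinct, except that $\pm\omega_j$ give the same sequence. Hence the $Y_{t_m}$ span a hyperplane of $\mathcal E$. Choose finitely many that form a basis of it.

For small $\varepsilon$, the chosen zeros persist as simple zeros at every $\chi\in\mathcal N$ normalized in this way, and the corresponding matrices remain independent. They lie in the hyperplane $\{W:L_WF(\chi)=0\}$, so they span it. Each gives a free vector.

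*Step 2. If $\overline{\mathcal R}$ meets $\mathcal N\cap\{F=F_0\}$, it contains this set.*

By Step 1, rotations on edges not containing $0$ are free in $\mathcal N$. For $k\in S\setminus\{j\}$, any rotation of $(\psi_j,\psi_k)$ is also free, if accompanied by a suitable change in the phase of $\psi_0$. Indeed, prescribed velocities $\dot\psi_j,\dot\psi_k$ are produced by
$$W=\sum_{l=j,k}(c_lE_{l0}-\bar c_lE_{0l}),\qquad c_l=\dot\psi_l/\psi_0,$$
and conservation of the norm gives $L_WF=0$.

Use these rotations to empty each $k\in S\setminus\{j\}$ into $j$. Then move the population of each level outside $S\cup\{0\}$ along a shortest path to $S$. If the path ends at $k\ne j$, make the last transfer in portions of amplitude less than $\varepsilon|\psi_j|$, emptying $k$ into $j$ after each portion. Since $|\psi_j|$ never decreases, finitely many portions suffice, and the state stays in $\mathcal N$.

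The final state is supported on $\{0,j\}$, and $e^{tX}$ adjusts its relative phase. All these moves are reversible, so Lemma 3(a) proves the step.

*Step 3. $\overline{\mathcal R}$ meets $\mathcal N$.*

By Lemma 3(b), it contains a state with $\psi_0\psi_j\ne0$. Choose $\tau$ with $y^j_\tau=0$ at this state. By (A$_j$), the average of $y_tY_t$ over $t\in\tau+(\pi/\omega_j)\mathbb Z$ is
$$y_\tau^jY_\tau^j+\sum_{k\in S\setminus\{j\}}G_k.$$
The second term preserves $\psi_j$ and the phase of $\psi_0$, so the first term stays zero along the flow. The amplitudes $\psi_k$, $k\in S\setminus\{j\}$, tend to zero. Hence the flow enters $\mathcal N$.

Steps 2 and 3, followed by the flow of $G$ and Step 2 again, prove this case.

**Case (B$_j$).** Take $j=1$. We may assume $n\ge3$, since (A$_1$) holds when $n=2$. Now $\mathcal N$ is the whole bright set.

Let $\tau=\tau(\psi)$ be a locally smooth choice of a zero of $y_t(\psi)$. By (B$_1$), the average of $(-1)^mY_{\tau+m\pi/\omega_1}$ is $Y^1_\tau$. Thus $Y_\tau^1\psi$ and $W=(Y_\tau-Y_\tau^1)\psi$ are free. Since $z_1e^{-i\omega_1\tau}=\pm i|z_1|$, the former is a nonzero multiple of
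$$Z=i(\xi\psi_0e_0+\psi_1e_1),\qquad \xi=|z_1|^2.$$
Consider the orbits of $Z$ and all branches of $W$ (Lemma 13). They lie in level sets of $F$, and $\overline{\mathcal R}\cap\mathcal N$ is a union of them.

The flow of $Z$ is $\Phi_s\psi=\mathrm{diag}(e^{is\xi},e^{is},1,\dots,1)\psi$. It changes $\tau$ by $s(1-\xi)/\omega_1$. The pullback of $W$ by $\Phi_s$, which is tangent to the orbit through $\psi$, is therefore
$$\sum_{k,l\ge1}e^{is\mu_{kl}}(Y_\tau)_{kl}E_{kl}\psi-is\,(L_W\xi)(\Phi_s\psi)\,\psi_0e_0,\qquad \mu_{kl}=\frac{(1-\xi)\omega_{kl}}{\omega_1}-\delta_{k1}+\delta_{l1}.$$
The last term is $s$ times a trigonometric polynomial in $s$. For $\xi$ outside a finite set $\Xi$, the numbers $\mu_{kl}$ belonging to edges are distinct and nonzero.

By linear independence of the functions $e^{is\mu}$ and $se^{is\mu}$, every rotation on an edge not containing $0$ is tangent to the orbits throughout $\{\xi\notin\Xi\}$. These rotations generate $\mathfrak{su}(n-1)$, which acts transitively on each sphere $|z|=r$. So the orbits are open in that sphere at all points with $\xi\notin\Xi$.

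For each component $J$ of $(0,r^2]\setminus\Xi$, the set $\{|z|=r,\ \xi\in J\}$ is connected and thus lies in one orbit. Level $1$ has a neighbour other than $0$, so each wall between two such sets contains a point with $L_W\xi\ne0$. Hence all these sets lie in the same orbit, which is dense in the sphere.

Finally, $G$ strictly decreases $\xi$. It first moves the initial state off the walls, so $\overline{\mathcal R}$ contains a whole level set of $F$. It then carries a state supported on $\{0,1\}$ through all higher level sets with $F<1$, meeting the walls only finitely often. The conclusion follows by closedness. ∎

Exact arrival depends on the linear model at the target,
$$\dot w=(A-K(t)\Lambda_0)w,\qquad \Lambda_tw=\langle b(t),w\rangle b(t),\qquad b(t)=e^{-tA}b,\tag{3}$$
with smooth, compactly supported $K\ge0$. Let $\mathcal K^-$ be the closure of the cone of vectors that (3) can steer to a positive multiple of $b$.

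The proof of Lemma 3(a), applied backward in time, shows that $\mathcal K^-$ is invariant under $e^{tA}$. It is also invariant under $e^{s\Lambda}$, $s\ge0$, for every average $\Lambda$ of the $\Lambda_t$.

**Lemma 6.** Assume (A$_j$) or (B$_j$), and suppose that $e_j\in\mathcal K^-$. Then every bright state is smoothly settleable.

**Proof.** Let $\beta\in C_c^\infty(0,\delta)$ be nonnegative with integral $1$. Solve (2) backward from $z(\delta)=0$ with $u=\epsilon\beta$. Then
$$z(t)=\Big(\epsilon\int_t^\delta\beta\Big)\big(b+O(\delta+\epsilon)\big).$$
For small $\delta$ and $\epsilon$, this is a Lyapunov control that settles a state $\epsilon(b+O(\delta+\epsilon))$.

By hypothesis, some gain $K$ in (3) steers a vector of $\mathcal N$ to $b$. Continue the solution backward with the Lyapunov control $u=K(t)\langle b,z\rangle$. The rescaled state $z/\epsilon$ obeys (3) up to $O(\epsilon)$. Fix $\delta$ small and then let $\epsilon\to0$. We obtain states $\chi\in\mathcal N$ tending to the target, each settled by a smooth control of size $O(\epsilon)$.

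Given a bright $\psi$ and $M>0$, choose $K_0$ with $K_0\max|y|\le M$. By Lemma 5, $\chi$ is interior to $\overline{\mathcal R(\psi)}$ for small $\epsilon$. By Lemma 3(b), that interior contains a nonempty open set of states that can be steered exactly to $\chi$. This open set meets $\mathcal R(\psi)$. Concatenating the controls completes the proof. ∎

**Theorem 7.** Suppose that (B$_j$) holds, or that (A$_j$) holds for some $j$ with $2b_j^2>\max_kb_k^2$. Then:

(i) Every bright state and every state with $\psi_0=0$ is smoothly settleable. This includes every other eigenstate $e_k$.

(ii) A dark state other than the target is smoothly settleable if $g_\psi(t)<0$ for some $t\ge0$. It is not settleable if $g_\psi(t)>0$ for all $t\ge0$.

**Proof.** By Lemmas 4 and 6, it suffices to show that $e_j\in\mathcal K^-$. Under (B$_j$), this holds because $b=b_je_j$.

Under (A$_j$), the average $\Lambda$ of $\Lambda_t$ over $(\pi/\omega_j)\mathbb Z$ acts by $w_j\mapsto b_j^2\Re w_j$, and by $w_k\mapsto\frac12b_k^2w_k$ for $k\ne j$. The direction of $e^{s\Lambda}b$ therefore tends to $e_j$. ∎

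**Remark 8.** Fix $H_1$ with a connected graph, and let $j$ maximize $b_j$. Then (A$_j$) holds on an open set of spectra of full measure, so Theorem 7 is generic.

If some level is not coupled to the target, there are dark states with $g_\psi>0$ arbitrarily near it, since $g_{e_0}=|b|^2$. In that case "almost every state" cannot be improved to "every state".

## 4 Analysis of resonances in three-level quantum systems

Let $n=3$, and suppose that $H_1$ has zero diagonal and couples exactly two pairs of levels. In the proofs we make $Y$ real by a choice of phases. Rescaling $t$ and $u$, and taking complex conjugates if $\omega_1<0$, we arrange that $\omega_1=1$ and $|b|=1$.

Let $\Sigma=\{z:\langle b,z\rangle=0\}$. Near the origin, let $u_*$ be the control value that makes (2) tangent to $\Sigma$. The resulting *locked motion* conserves $|z|$.

### 4.1 Ladder systems

**Theorem 9.** Let the coupled pairs be $\{0,1\}$ and $\{1,2\}$, and put $\rho=(\omega_2-\omega_1)/\omega_1$.

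(i) If $\rho$ is not an odd integer, the conclusions of Theorem 7 hold.

(ii) If $\rho$ is an odd integer, there are $C,r_0>0$ such that every Lyapunov control with $|z(0)|\le r_0$ gives
$$\big||z_2(t)|-|z_2(0)|\big|\le C|z(0)|^2\qquad\text{for all }t\ge0.\tag{4}$$
In particular, no Lyapunov control approaches the target from such a state if $|z_2(0)|>C|z(0)|^2$.

**Proof.** In (i), condition (B$_1$) holds. For (ii), $\omega=\omega_2$ is an even integer, and it is nonzero because the edge frequencies are distinct. With $c=Y_{12}$, system (2) reads
$$\dot z_1=-iz_1+u(-1+cz_2-z_1^2),\qquad \dot z_2=-i\omega z_2-uz_1(c+z_2).$$

*Step 1. A first integral of the locked motion.* On $\Sigma$, write $z_1=is$ and $z_2=p+iq$. Then
$$u_*=\frac{s}{1-cp-s^2},\qquad (\dot s,\dot p)=q\,(cu_*,\ \omega+su_*).$$
So $(s,p)$ moves along solution curves of
$$\frac{ds}{dp}=\frac{cs}{\omega(1-cp-s^2)+s^2},$$
which is regular at the origin. Let $I(s,p)$ be the value at $p=0$ of the solution through $(s,p)$. This first integral is analytic and odd in $s$, with $I(s,0)=s$. Hence $I^2=s^2+s^2p\,h(s,p)$, where $h$ is analytic and even in $s$.

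*Step 2. Extension off $\Sigma$.* For $z_1\ne0$, write $z_1=ise^{i\theta}$ with $s>0$, and set
$$p=\Re(e^{-i\omega\theta}z_2),\qquad D=|z|^2-I(s,p)^2=|z_2|^2-s^2p\,h(s,p).$$
The gradient of the last term is $O(s)$, so $D$ extends to a $C^1$ function across $z_1=0$. Free evolution preserves $s$ and $p$, so $L_XD=0$.

Since $\omega$ is even, $I^2$ agrees with the function of Step 1 on both halves $\theta=0,\pi$ of $\Sigma$. There $L_{X+u_*Y}D=0$ and $u_*\ne0$. Thus $L_YD=0$ whenever $\theta\in\pi\mathbb Z$.

The functions $L_Ys$, $sL_Y\theta$ and $s^{-1}L_Yz_2$ are analytic in $(s,\theta,z_2)$ up to $s=0$. Differentiating $D$ therefore gives
$$L_YD=s\,(f_1\Re z_2+f_2\Im z_2+f_3s^2),$$
with the $f_i$ analytic and periodic in $\theta$. Since $|\Re z_1|=s|\sin\theta|$, the mean value theorem in $\theta$ yields
$$|L_YD|\le C(|z_2|+|z_1|^2)\,|\Re z_1|.\tag{5}$$

*Step 3. Integration.* Let $r=|z(0)|>0$ and $\Delta=(|D|+r^4)^{1/2}$. Under a Lyapunov control $|z|\le r$, so
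$$\Delta^2-|z_2|^2=O(r^2|z_2|+r^4).$$
As $\Delta\ge r^2$, it follows that $\big|\Delta-|z_2|\big|\le Cr^2$ and $|z_2|+r^2\le C\Delta$. Now (2) and (5) give $|\dot\Delta|\le C\big|\frac{d}{dt}|z|^2\big|$ almost everywhere. The function $|z|^2$ is monotone, so its total variation is at most $r^2$. This proves (4). ∎

### 4.2 V systems

When both levels are coupled to the target, the linearization of (2) is controllable. The standard law $u=Ky$ is then locally exponentially stabilizing, so any local obstruction concerns exact arrival only.

**Theorem 10.** Let the coupled pairs be $\{0,1\}$ and $\{0,2\}$, labelled so that $\rho=\omega_2/\omega_1$ satisfies $|\rho|>1$. Put $\kappa=b_1/b_2$. When $\rho$ is an odd integer, define $\kappa_\rho>1$ by
$$\kappa_\rho+\frac1{\kappa_\rho}=\Big|\rho-\frac1\rho\Big|.$$

(i) If $\rho$ is not an odd integer, or if it is odd and $\kappa<\kappa_\rho$, then every state is smoothly settleable.

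(ii) If $\rho$ is odd and $\kappa>\kappa_\rho$, there is $r_0>0$ such that no state with $|z|<r_0$ and $b_2|z_2|>b_1|z_1|$ is settleable.

**Proof.** Let $\Pi$ be the orthogonal projection onto the three-dimensional space $\Sigma$. Put
$$A_0=\Pi A|_\Sigma,\qquad a=-Ab,\qquad a_0=|\Omega^{-1}b|^{-1},\qquad v=ia_0\Omega^{-1}b.$$
Then $a,v\in\Sigma$, $|v|=1$, $Av=a_0b$ and $\langle a,v\rangle=a_0$. The operator $A_0$ is skew and kills $v$. It is nonzero because $A$ is injective. Hence the maps $e^{tA_0}$ are all the rotations of $\Sigma$ about $v$.

The component of $a$ orthogonal to $v$ has length $\gamma a_0$, where
$$\gamma=\big(|\Omega b|^2|\Omega^{-1}b|^2-1\big)^{1/2}=\frac{|\rho-1/\rho|}{\kappa+1/\kappa}.$$

**Proof of (i).** Condition (A$_2$) holds because $|\rho|>1$, and the target is the only dark state. By Lemmas 4 and 6, it suffices to prove $e_2\in\mathcal K^-$. For $\kappa\le1$, this was done in the proof of Theorem 7. Two cases remain.

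*The ratio $\rho$ is not odd.* The average $\Lambda$ of $\Lambda_t$ over $\pi/2+\pi\mathbb Z$ is positive semidefinite and acts separately on $w_1$ and $w_2$. It kills $e_1$. It does not kill $e_2$, since the average of $\cos^2\rho t$ on this progression is $1$ or $1/2$. Thus the direction of $e^{s\Lambda}b$ approaches $\mathbb Ce_2$. Invariance under $e^{tA}$ gives $e_2\in\mathcal K^-$.

*The ratio $\rho$ is odd and $1<\kappa<\kappa_\rho$.* Here $\gamma>1$. Let $\mathcal K^+$ be the closure of the cone reachable in (3) from positive multiples of $e_2$. As in Lemma 3(a), it is invariant under $e^{tA}$ and under $e^{-s\Lambda_0}$ for $s\ge0$. It is therefore invariant under
$$\Pi=\lim_{s\to\infty}e^{-s\Lambda_0}\qquad\text{and}\qquad e^{tA_0}\Pi=\lim_{m\to\infty}(\Pi e^{tA/m})^m\Pi.$$
Its intersection with the unit sphere of $\Sigma$ is thus a union of circles $\langle v,w\rangle=\xi$, with $\xi$ in a closed set $\Gamma\subset[-1,1]$. The vector $ie_2$ gives a point of $\Gamma\cap(-1,1)$.

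For $w$ on such a circle, put $\mu=\langle a,w\rangle/a_0$ and $w_\tau=\Pi e^{\tau A}w$. From $\langle b,e^{\tau A}w\rangle=\tau a_0\mu+O(\tau^2)$ and $Av=a_0b$, we obtain
$$\frac{\langle v,w_\tau\rangle}{|w_\tau|}=\xi+\frac{a_0^2\tau^2}{2}\,\mu(\xi\mu-1)+O(\tau^3).$$
On the circle, $\mu$ takes every value between $\xi\pm\gamma\sqrt{1-\xi^2}$. For $0\le\xi<1$, the factor $\mu(\xi\mu-1)$ takes both signs:

- It is negative for $\mu$ slightly above $\xi$.
- If $\xi\le\sqrt{1-\xi^2}$, it is positive at the lower endpoint, where $\mu<0$.
- Otherwise it is positive at the upper endpoint, where $\xi\mu-1=\sqrt{1-\xi^2}\,\big(\gamma\xi-\sqrt{1-\xi^2}\big)$.

Negative $\xi$ is symmetric. Every point of $\Gamma\cap(-1,1)$ is therefore a limit of $\Gamma$ from both sides, which forces $\Gamma=[-1,1]$. Every orbit of $e^{tA}$ meets $\Sigma$, so $\mathcal K^+=\mathbb C^2$.

The vectors $\Lambda_tw$ span $\mathbb C^2$ over $\mathbb R$ at each $w\ne0$. The proof of Lemma 3(b) then gives a nonempty open set of vectors that can be steered to $b$. One of them is reachable from a positive multiple of $e_2$, so $e_2\in\mathcal K^-$.

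**Proof of (ii).** Here $\gamma<1$. We construct a function that cannot increase under Lyapunov controls but must be positive just before arrival.

*Step 1. An estimate for the free evolution.* Write $b(\tau)=R(\tau)b+\sigma(\tau)v+P(\tau)$ with $P\perp b,v$. Then
$$R=b_1^2\cos\tau+b_2^2\cos\rho\tau,\qquad \frac{d}{d\tau}\Pi b(\tau)=-A_0\Pi b(\tau)+Ra.$$
Since $|\rho|\ge3$, we have $|\rho-1/\rho|>|\rho|^{1/2}+|\rho|^{-1/2}$, and hence $\kappa^2>|\rho|$. For odd $\rho$, $|\cos\rho\tau|\le|\rho||\cos\tau|$. Thus $R>0$ on $(-\pi/2,\pi/2)$.

On this interval, variation of constants gives $\sigma=a_0\int_0^\tau R$ and $|P|\le\gamma a_0\big|\int_0^\tau R\big|$. Since $b(\tau+\pi)=-b(\tau)$, for all $\tau$ we have
$$|P(\tau)|\le\gamma|\sigma(\tau)|,\qquad \sigma(\tau)/\sin\tau\ge c_0,\tag{6}$$
where the quotient is extended continuously.

Fix $\lambda\in(1,1/\gamma)$, and let $\mathcal U$ be the cone of points
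$$z=e^{\tau A}(\xi v+\zeta),\qquad \tau\in\mathbb R/2\pi\mathbb Z,\quad \zeta\perp b,v,\quad |\zeta|<\lambda\xi.$$
On this cone $\langle b,z\rangle=\xi\sigma+\langle\zeta,P\rangle$. By (6), this has the sign of $\sin\tau$ and has simple zeros exactly at $\tau=0,\pi$. Therefore $\mathcal U$ is open, and $(\tau,\xi,\zeta)$ are smooth coordinates on it.

*Step 2. A first integral of the locked motion.* On $\Sigma$, write $z=qb'+i\eta$, where $b'=(b_2,-b_1)^{\mathrm T}$ and $\eta\in\mathbb R^2$. With $s=b^{\mathrm T}\eta$, equation (2) gives
$$u_*=\frac{b^{\mathrm T}\Omega\eta}{1-s^2},\qquad \dot\eta=-q\,(\Omega+su_*)b'.$$
Apart from the factor $-q$, this is an autonomous planar field with value $\Omega b'\ne0$ at the origin. That value is orthogonal to $\Omega^{-1}b$. The flow-box theorem gives a smooth first integral $I=\langle v,z\rangle+O(|z|^2)$ on $\Sigma$ near the origin.

For small $z\in\mathcal U$, define
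$$Q=2I(\xi v+\zeta)^2-|z|^2=\xi^2-|\zeta|^2+O(|z|^3).\tag{7}$$
Then $L_XQ=0$. At $\tau=0$, the numerator of $u_*$ equals $\partial_\tau\langle b,z\rangle\ne0$, so conservation under the locked motion gives $L_YQ=0$. The same holds at $\tau=\pi$, because $e^{\pi A}z=-z$ and both $Q$ and the control field $-b-(b^{\mathrm T}z)z$ are even in $z$.

*Step 3. Monotonicity of $Q$.* The functions $L_YQ/\xi$ and $\langle b,z\rangle/\xi$ are smooth in $(\xi,\tau,\zeta/\xi)$ up to $\xi=0$ and $|\zeta/\xi|=\lambda$. The second has only simple zeros in $\tau$, and the first vanishes at these zeros. Their quotient is therefore smooth.

Its value at $\xi=0$ is found by replacing $Q$ by $2\xi^2-|z|^2$ and the control field by $-b$. We have $\nabla\xi=e^{\tau A}v$, because $\xi$ is invariant under $e^{tA}$ and $\langle v,Aw\rangle=0$ for $w\in\Sigma$. By (6), the value is
$$\frac{-4\xi\sigma+2\langle b,z\rangle}{\langle b,z\rangle}=-2\,\frac{\sigma-\langle\zeta/\xi,P\rangle}{\sigma+\langle\zeta/\xi,P\rangle}\le-2\,\frac{1-\lambda\gamma}{1+\lambda\gamma}<0.$$
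A Lyapunov control satisfies $u\langle b,z\rangle\ge0$. By compactness, it follows that $\dot Q=uL_YQ\le0$ in $\mathcal U\cap\{|z|<r_0\}$ for some $r_0>0$. By (7), we may shrink $r_0$ so that $Q<0$ wherever $|\zeta|\ge\frac{1+\lambda}2\xi$.

*Step 4. The direction of arrival.* Suppose that a Lyapunov control first brings a state with $0<|z(0)|<r_0$ to zero at time $T$. By (2), $|\Pi\dot z|\le C|z|+|u||z|^2$. Since $|z|$ is nonincreasing,
$$|\Pi z(t)|\le|z(t)|\Big(C(T-t)+|z(t)|\int_t^T|u|\Big)=o(|z(t)|)\qquad(t\to T).$$
The direction of $z(t)$ thus approaches $\pm b$.

Now $b=e^{\pi A/2}b(\pi/2)$ and $R(\pi/2)=0$. By (6), both $\pm b$ lie in $\mathcal U$ with $|\zeta|\le\gamma\xi$. Hence $z(t)\in\mathcal U$ and $Q>0$ just before $T$.

Going backward in time, $Q$ stays positive, so $|\zeta|<\frac{1+\lambda}2\xi$ and the solution cannot leave $\mathcal U$. Thus $z(0)\in\mathcal U$, and $\langle b,e^{tA}z(0)\rangle$ has exactly two zeros per period $2\pi$. If $b_2|z_2(0)|>b_1|z_1(0)|$, it has at least $2|\rho|$ such zeros, a contradiction. ∎

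## 5 Examples

The resonances of Section 4 occur in three-level truncations of standard models. In each example the target is the ground state and $H_1$ is the dipole operator. The statements concern the truncated systems.

The three lowest even states of a planar rotor form a ladder with energies $0,1,4$. Here $\rho=3$, so near the target no Lyapunov control changes $|z_2|$ by more than $O(V(0))$. The three lowest axially symmetric states of a linear rotor in space have energies $0,2,6$. Here $\rho=2$, and almost every state is smoothly settleable.

The modes $m=1,2,4$ of an infinite square well form a V system with $\rho=15/3=5$. The couplings to the ground state are proportional to $m/(m^2-1)^2$, so $\kappa=12.5$. This exceeds $\kappa_5\approx4.58$. The standard Lyapunov law converges exponentially near the target, but from an open set of nearby states no Lyapunov control arrives in finite time.

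## 6 Conclusion

For generic spectra and a connected coupling graph, one control field can prepare an eigenstate exactly from almost every pure state without ever lowering the fidelity. In three-level ladder and V systems without diagonal couplings, odd frequency ratios can destroy this property although the system remains controllable. These obstructions apply to every law that produces a locally integrable field and keeps $V$ nonincreasing, whether it is continuous, discontinuous or time-varying.

The positive results concern open-loop controls and give no bound on the settling time. Two borderline cases are not decided: dark states for which $g_\psi$ is nonnegative and has a zero, and V systems with $\kappa=\kappa_\rho$. The classification of the remaining resonant systems is also open.

## Appendix: Tools from geometric control

**Lemma 11** (Bony–Brezis; see [12]). In local coordinates, call $\nu\ne0$ an exterior normal to a closed set $E$ at $x\in E$ if the open ball with centre $x+\nu$ and radius $|\nu|$ misses $E$. Then $E$ is forward invariant under a locally Lipschitz field $Z$ if and only if $\langle\nu,Z(x)\rangle\le0$ for all such $x$ and $\nu$.

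**Lemma 12** (Krener [13]; see [11]). Suppose that a family of smooth fields on a $d$-dimensional manifold generates a Lie algebra of full rank at $x$. For every $\delta>0$, the family contains fields $Z_1,\dots,Z_d$ such that $(t_1,\dots,t_d)\mapsto e^{t_dZ_d}\cdots e^{t_1Z_1}x$ has rank $d$ at some point of $(0,\delta)^d$.

**Lemma 13** (Sussmann [14]). For a family of smooth, locally defined vector fields, the orbit of a point under forward and backward flows is an immersed submanifold. The fields are tangent to the orbits, and their flows carry tangent spaces of orbits to tangent spaces of orbits.
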